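\documentclass[preprint]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Hgen}{\mathcal H^{\mathrm{gen}}_n}
\newcommand{\Hdis}{\mathcal H^{\mathrm{dis}}_n}
\newcommand{\Hreg}{\mathcal H^{\mathrm{reg}}_n}
\newcommand{\Hpot}{\mathcal H^{\mathrm{pot}}_n}
\newcommand{\bPi}{\mathbf\Pi}

\begin{document}
\begin{frontmatter}
\title{Learning Brenier Maps at the Minimax Rates with Convex Generative Adversarial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Brenier GAN of Drygala, Gottschalk, Kruse, Martin and M\"utze generates samples with the gradient of a ReCU network, which is kept convex by a sampled penalty. It is known to be consistent, without a rate, for positive $C^{1,\alpha}$ densities on the unit cube. We prove that, with suitable hypothesis spaces, it is minimax optimal for the generated measure and for the transport at the same time. Let the density be positive and of any non-integer H\"older smoothness $s>0$. For $d\ge3$, a single network with $O(n^{d/(2s+d)})$ weights, trained on $n$ samples, attains the rate $n^{-2s/(2s+d)}$ for the Jensen--Shannon divergence and for the squared $L^2$ error of the Hessian of the potential. It attains the faster rate $n^{-2(s+1)/(2s+d)}$ for the squared $L^2$ error of the Brenier map. No logarithmic factor is lost, and dimensions one and two are treated as well. The rates hold although the Brenier potential of a smooth density on the cube need not be $C^4$. This rests on a regularity estimate of arbitrary order along vector fields tangent to the faces. We also show that $O(\log n)$ random pairs of points and any fixed positive penalty parameter enforce strong convexity.
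\end{abstract}
\begin{keyword}
Generative adversarial networks $\bullet$ Brenier potential $\bullet$ minimax rates $\bullet$ Monge--Amp\`ere equation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A map-based generative model draws a point from a simple source distribution and sends it through a learned map. Generative adversarial networks (GANs) \cite{gan} train this map against a classifier. Many maps generate the same distribution, and optimal transport singles out one of them: by Brenier's theorem \cite{brenier}, exactly one is the gradient of a convex function. A model that learns this map provides an optimal coupling as well as samples.

Drygala et al.\ \cite{source} built the Brenier GAN on this observation. Its generator is the gradient of a network with activation $\mathtt{ReCU}(x)=\max\{0,x\}^3$, and a penalty on random midpoints promotes convexity. Their main theorem concerns the uniform source $\lambda$ and a target $\mu^*$ with a positive $C^{1,\alpha}$ density on $[0,1]^d$. For each $\varepsilon>0$ it provides hypothesis spaces for which, almost surely,
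\[
\limsup_{n\to\infty}d_{JS}(\mu^*,(\hat G_n)_\#\lambda)\le\limsup_{n\to\infty}\Delta_T(n)+2\varepsilon ,
\]
where $\Delta_T(n)$ is the training error. The theorem does not say how many samples or weights are needed, and convergence to the Brenier map $\nabla\phi^*$ is obtained only qualitatively.

In this work we determine the optimal rates and show that the Brenier GAN attains them. Let the density be positive and $s$-H\"older, for any non-integer $s>0$. For $d\ge3$, our main theorem (Theorem~\ref{thm:main}) states that one trained potential $\hat\phi_n$ with $O(n^{d/(2s+d)})$ weights satisfies
\begin{gather*}
\E\,d_{JS}(\mu^*,(\nabla\hat\phi_n)_\#\lambda)+\E\|\Hess\hat\phi_n-\Hess\phi^*\|_{L^2}^2\le Cn^{-\frac{2s}{2s+d}},\\
\E\|\nabla\hat\phi_n-\nabla\phi^*\|_{L^2}^2\le Cn^{-\frac{2s+2}{2s+d}}.
\end{gather*}
No estimator does better in any of the three losses. The loss function is that of \cite{source}, with $n$ real and $n$ latent samples. The hypothesis spaces differ from theirs in two respects. Our potentials obey the boundary condition of the true potential and a weighted H\"older bound, and for the rate of the map we restrict the norms of the discriminators.

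The first obstacle is the cube itself. Approximation at these rates would ordinarily require $\phi^*\in C^{s+2}$. Jhaveri \cite{jhaveri} and Chen, Liu and Wang \cite{clw} proved that $\phi^*\in C^{3,\alpha}$, but Jhaveri also showed that $C^4$ regularity can fail for smooth densities. We prove that $\Hess\phi^*$ retains the full smoothness of the density along the vector fields $\sin(\pi x_i)\partial_i$. Networks that refine their resolution near the faces then approximate $\phi^*$ as if it had no singularities.

The second obstacle is that the map must converge faster than the divergence which the GAN minimizes. We use discriminators that are small either in $H^1$ or in $L^2$, and we test a generator against the difference of two Legendre transforms. Convexity makes the gain of this test nonnegative at each latent point. This lets us handle the finite latent sample for all $s$ and $d$.

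The third point is convexity. In \cite{source} the penalty parameter must be sufficiently large. We show that it may even tend to zero, and that $O(\log n)$ pairs of points suffice (Theorem~\ref{thm:penalty}).

Two lines of earlier work are close to ours. The first studies GANs as estimators of distributions \cite{biau,asatryan}. Puchkin et al.\ \cite{puchkin} obtain the Jensen--Shannon rate $(\log n/n)^{2s/(2s+d)}$ for $s>2$. They assume a generator of class $C^{s+1}$, which the Brenier map need not be anywhere in that range. St\'ephanovitch et al.\ \cite{sal} prove optimality of Wasserstein GANs up to logarithms. Neither work identifies a transport map.

The second line estimates the map. The semi-dual estimators of H\"utter and Rigollet \cite{hr} and Divol et al.\ \cite{dnp} reach the optimal exponent, up to logarithms, when the potential is assumed to be $C^{s+2}$. Kim et al.\ \cite{brot} obtain $n^{-2/d}\log n$, for $d\ge3$, with a neural estimator of a Lipschitz map. Our rate for the map is the Wasserstein rate of Niles-Weed and Berthet \cite{nwb}. Manole et al.\ \cite{manole} attain it, up to a logarithm for $d=2$, by solving a continuous transport problem exactly for a wavelet density estimator. So this rate is not new in itself. What is new is that adversarial training of a convex network of the above size attains it, for every $s$, under an assumption on the density alone, and together with the other two rates.

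We borrow several tools. Regularity along tangent vector fields is classical \cite{chemin}, as is weighted regularity for linear equations in polyhedra \cite{cdn}. The passage from splines to networks follows \cite{belomestny,source}. Restricting the gradient of a discriminator is a familiar regularization \cite{roth,mroueh}. The stability estimates of Section~\ref{sec:stab} adapt arguments of \cite{hr,manole} and \cite{bk}.

Section~2 fixes the setting. Section~3 proves the regularity estimate, bounds the generator, discriminator and sample errors, and derives the rates. Section~4 treats the convexity penalty, and Section~5 lists what remains open.

\section{Notation and background}

\subsection{General notation}

Let $Q=[0,1]^d$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $a:b$ for the Frobenius product, $[f]_\theta$ for the $\theta$-H\"older seminorm and $Pf=\int f\,dP$. The norms $\|\cdot\|_2$, $\|\cdot\|_{H^1}$ and $\|\cdot\|_{W^{1,\infty}}$ are taken on $Q$. Nets are always taken in the supremum norm.

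Fix $k\in\mathbb N_0$ and $\alpha\in(0,1)$, and put $s=k+\alpha$ and $\sigma=\min\{s,1\}$. Note that $\sigma(s+1)>s$. For the sample size $n$ let
\[
N=\lceil n^{\frac1{2s+d}}\rceil,\qquad \epsilon^2=n^{-\frac{2s}{2s+d}},\qquad
\delta^2=\begin{cases}n^{-\frac{2s+2}{2s+d}},&d\ge3,\\ n^{-1}\log n,&d=2,\\ n^{-1},&d=1.\end{cases}
\]
The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$, $s$ and the constants in Assumptions~\ref{ass:target} and~\ref{ass:spaces}. Throughout, $n$ exceeds such a constant. Then
\begin{equation}\label{eq:rates}
N^{-2s}\asymp\frac{N^d}n\asymp\epsilon^2,\qquad \max\{N^{-s-1},n^{-1/2}\}\le\delta\le\epsilon,\qquad \frac1n\sum_{j\le N^d}j^{-2/d}\asymp\delta^2 .
\end{equation}

\subsection{Generative framework}

\begin{assumption}\label{ass:target}
For some $R>1$, the target $\mu^*$ has a density $p^*$ on $Q$ with $p^*\ge1/R$ and $\|p^*\|_{C^{k,\alpha}(Q)}\le R$.
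\end{assumption}

The assumption of \cite{source} is the case $k=1$. Let $\lambda$ be the uniform distribution on $Q$, and let $G^*=\nabla\phi^*$ be the Brenier map from $\lambda$ to $\mu^*$. We observe independent samples $Y_1,\dots,Y_n\sim\mu^*$ and $Z_1,\dots,Z_n\sim\lambda$, with empirical measures $\mu_n$ and $\lambda_n$. With $d_{KL}$ the Kullback--Leibler divergence, put
\[
d_{JS}(\mu,\mu')=\tfrac12d_{KL}\big(\mu\,\|\,\tfrac{\mu+\mu'}2\big)+\tfrac12d_{KL}\big(\mu'\,\|\,\tfrac{\mu+\mu'}2\big),\qquad J(G)=d_{JS}(\mu^*,G_\#\lambda).
\]

\subsection{The GAN loss}

The empirical loss of a generator $G$ and a discriminator $D$ is
\[
\hat L_n(G,D)=\tfrac12\mu_n\log D+\tfrac12\lambda_n\log(1-D\circ G).
\]
For $f\colon Q\to(-1,1)$ let $D_f=(1+f)/2$ on $Q$. As in \cite{source}, we set $D_f=0$ outside $Q$. If $G(Q)\subseteq Q$, then
\[
\hat\Lambda(G,f):=\hat L_n(G,D_f)+\log2=\tfrac12\mu_n\log(1+f)+\tfrac12\lambda_n\log(1-f\circ G).
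\]
This expression is concave in $f$ and vanishes at $f=0$. We denote its expectation, for fixed $G$ and $f$, by $\Lambda(G,f)$.

\section{Minimax theory of Brenier GAN}

In this section strong convexity is part of the hypothesis space. Section~\ref{sec:convex} replaces it by the penalty.

\subsection{Regularity of the Brenier potential}

We call the hyperplanes $\{x_i=z\}$, $z\in\Z$, \emph{walls}. A function on $\R^d$ is \emph{symmetric} if it is invariant under reflection in every wall, that is, even and $2$-periodic in each variable. Densities on $Q$ are extended symmetrically. A potential $\phi$ on $Q$ is extended so that $u_\phi=\phi-\frac12|\cdot|^2$ is symmetric.

The vector fields $X_i=\sin(\pi x_i)\partial_i$ commute and are tangent to the walls. Let $\mathcal X^j$ be the space of continuous $2$-periodic functions $f$ that are $C^j$ off the walls and whose derivatives $X^\nu f$, $|\nu|\le j$, extend to $C^{0,\alpha}(\R^d)$. It is an algebra and is stable under composition with smooth functions. Put
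\[
|f|_j=\max_{|\nu|\le j}\|X^\nu f\|_{C^{0,\alpha}(\R^d)},\qquad
\|\phi\|_*=\|u_\phi\|_{C^{2,\sigma}(\R^d)}+\max_{|\beta|\le2}|\partial^\beta u_\phi|_k .
\]
If $\|\phi\|_*<\infty$, then $\phi$ satisfies the boundary condition $\partial_i\phi=x_i$ for $x_i\in\{0,1\}$. Since $X_if=\sin(\pi x_i)\partial_if$, we also have
\begin{equation}\label{eq:gain}
|u_\phi|_{k+1}+|\partial_iu_\phi|_{k+1}\le C\|\phi\|_* .
\end{equation}

\begin{lemma}\label{lem:legendre}
Let $\|\phi\|_*\le H'$ and $\Hess\phi\ge\kappa'\Id$ with $\kappa'>0$, and let $\psi$ be the Legendre transform of $\phi$ on $\R^d$. Then $G=\nabla\phi$ is a bi-Lipschitz bijection of $Q$, and $G_\#\lambda$ has the density $p_G=\det\Hess\psi$. With constants depending on $d,s,H',\kappa'$,
\[
\|\psi\|_*\le C,\qquad\Hess\psi\ge c\Id,\qquad p_G\ge c,\qquad|p_G|_k+[p_G]_\sigma\le C .
\]
\end{lemma}

\begin{proof}
The map $G$ is a bi-Lipschitz $C^1$ diffeomorphism of $\R^d$ with inverse $\nabla\psi$, and it commutes with the reflections. Its component $G_i$ equals $x_i$ when $x_i\in\Z$, and $c\le\partial_iG_i\le C$. Hence $G(Q)=Q$, and $b_i=\sin(\pi G_i)/\sin(\pi x_i)$ lies in $[c,C]$. With $u=u_\phi$, the function $w=\psi-\frac12|\cdot|^2$ is symmetric and
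\[
w\circ G=-u-\tfrac12|\nabla u|^2,\qquad(\nabla w)\circ G=-\nabla u,\qquad(\Hess\psi)\circ G=(\Hess\phi)^{-1}.
\]
All claims therefore follow from
\begin{equation}\label{eq:comp}
|f\circ G^{-1}|_j\le C|f|_j,\qquad0\le j\le k .
\end{equation}
For $j=0$ this is clear, so let $k\ge1$.

Put $a_i=\partial_iu/\sin(\pi x_i)$. For $|x_i|\le3/4$,
\[
a_i(x)=\frac{x_i}{\sin(\pi x_i)}\int_0^1\partial_i^2u(x_1,\dots,tx_i,\dots,x_d)\,dt .
\]
In this range $X_i$ is a smooth nonvanishing multiple of $x_i\partial_i$, which commutes with dilations. The same argument applies around $x_i=1$, so $|a_i|_k\le C$. The addition formula gives
\[
b_i=\cos(\pi\partial_iu)+\cos(\pi x_i)\,a_i\,\frac{\sin(\pi\partial_iu)}{\partial_iu},
\]
so $|b_i|_k\le C$. Consequently the matrix
\[
B_{il}=\frac{X_lG_i}{\sin(\pi G_i)}=\frac{\mathbf 1_{i=l}\,(1+\pi\cos(\pi x_i)a_i)+X_la_i}{b_i}
\]
is bounded in $\mathcal X^{k-1}$. So is its inverse, because $\det B=\det\Hess\phi/\prod_ib_i\ge c$. With $X=(X_1,\dots,X_d)^T$, the chain rule gives $X(f\circ G^{-1})=(B^{-T}Xf)\circ G^{-1}$ off the walls. Now \eqref{eq:comp} follows by induction on $j$.
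\end{proof}

\begin{propo}\label{prop:reg}
There are $H_0,\kappa>0$, depending only on $d,s,R$, such that under Assumption~\ref{ass:target} the Brenier potential with $\phi^*(0)=0$ satisfies $\|\phi^*\|_*\le H_0$ and $\Hess\phi^*\ge2\kappa\Id$.
\end{propo}

\begin{proof}
\emph{Step 1: reflection.} The extension of $p^*$ is bounded in $\mathcal X^k$, since the $X_i$ preserve symmetry. We use the regularity theorem for transport on the torus \cite{cordero}, in the quantitative form of \cite[Proposition 4 and Theorem 5]{manole}. For a periodic function $p^*\in C^{0,\alpha}$ with mean one and $p^*\ge1/R$, it gives a unique convex $\psi=\frac12|\cdot|^2+w$ with $w$ periodic, $w(0)=0$ and
\begin{equation}\label{eq:MA}
\log\det(\Id+\Hess w)=\log p^*,
\end{equation}
and it gives $\|w\|_{C^{2,\alpha}}\le C$. It follows that $c\Id\le\Hess\psi\le C\Id$. By uniqueness, $w$ is symmetric.

It suffices to prove $\|\psi\|_*\le C$. Indeed, Lemma~\ref{lem:legendre} then applies to $\psi$. By \eqref{eq:MA}, the gradient of the Legendre transform of $\psi$ pushes $\lambda$ to $\mu^*$, so this transform is $\phi^*$. For $k=0$ we are done. Let $k\ge1$ and $a=(\Id+\Hess w)^{-1}$.

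\emph{Step 2: one tangential derivative.} Let $\Phi_t$ be the flow of $X_i$, a smooth family of diffeomorphisms of the torus. Write $f_t=f\circ\Phi_t$, and let $O(t)$ refer to the $C^{0,\alpha}$ norm. For $f\in\mathcal X^1$ and periodic $v\in C^{2,\alpha}$,
\[
f_t-f=\int_0^t(X_if)_r\,dr=O(t),\qquad\Hess(v_t)=(\Hess v)_t+O(t).
\]
Compose \eqref{eq:MA} with $\Phi_t$ and subtract \eqref{eq:MA}. For small $t$ this gives
\[
a^{(t)}:\Hess(w_t-w)=O(t),\qquad a^{(t)}=\int_0^1\big(\Id+\Hess(w+r(w_t-w))\big)^{-1}dr .
\]
The coefficients $a^{(t)}$ are uniformly elliptic and bounded in $C^{0,\alpha}$, and $\|w_t-w\|_\infty\le C|t|$. The interior Schauder estimate \cite[Theorem 6.2]{gt} bounds $(w_t-w)/t$ in $C^{2,\alpha}$. Letting $t\to0$ yields $\|X_iw\|_{C^{2,\alpha}}\le C$.

\emph{Step 3: higher tangential derivatives.} Suppose that $\|X^\nu w\|_{C^{2,\alpha}}\le C$ for $|\nu|\le j$, where $1\le j\le k$. We have $[\partial_l,X_i]=\mathbf 1_{i=l}\,\pi\cos(\pi x_i)\partial_i$. Hence, for $|\beta|\le2$, the function $X^\nu\partial^\beta w-\partial^\beta X^\nu w$ is a combination, with smooth coefficients, of
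\begin{equation}\label{eq:lower}
\partial^{\beta'}X^{\nu'}w,\qquad|\beta'|\le2,\quad|\nu'|<|\nu| .
\end{equation}
In particular $|\partial^\beta w|_j\le C$.

If $j<k$, apply $X^\nu$ with $|\nu|=j$ to \eqref{eq:MA}. Then $v=X^\nu w$ solves $a:\Hess v=g$, where $g-X^\nu\log p^*$ is a smooth function of $x$ and of the terms \eqref{eq:lower}. Thus $|a|_1+|g|_1\le C$, and
\[
a:\Hess(v_t-v)=(g_t-g)-(a_t-a):(\Hess v)_t+O(t)=O(t).
\]
As in Step 2, $\|X_iv\|_{C^{2,\alpha}}\le C$. By induction, $|\partial^\beta w|_k\le C$ for $|\beta|\le2$.

\emph{Step 4: the Hessian is Lipschitz.} This is known \cite{jhaveri,clw}; we give the argument to record that the bound is uniform. Since $\log p^*$ is Lipschitz, difference quotients and the $W^{2,r}$ estimate \cite[Theorem 9.11]{gt} show that $z=\partial_iw$ lies in $W^{2,r}_{\rm loc}$ for all $r<\infty$. It solves $a:\Hess z=\partial_i\log p^*$.

On the slab $\{0\le x_i\le1\}$ the right-hand side is bounded in $C^{0,\alpha}$, because it is even in the other variables. Moreover $z$ vanishes on the boundary of the slab. Boundary Schauder theory \cite[Theorem 9.19 and Corollary 6.7]{gt} bounds $z$ in $C^{2,\alpha}$ on the slab. Hence $\|w\|_{C^{2,1}(\R^d)}\le C$.
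\end{proof}

\begin{remark}
The fields $X_i$ cannot be replaced by $\partial_i$, by the obstruction of \cite{jhaveri}. Take $d=2$ and $p^*=\frac45(1+y_1y_2)$, and suppose $\psi\in C^4(Q)$. The boundary condition makes $\psi_{12},\psi_{112},\psi_{122},\psi_{1112},\psi_{1222}$ vanish at the origin. Differentiating $\det\Hess\psi=p^*$ there gives $\psi_{111}=0$ and $\psi_{111}\psi_{222}=\frac45$, a contradiction.
\end{remark}

\subsection{Stability estimates}\label{sec:stab}

Fix $H\ge H_0$ and consider the convex set
\[
\mathcal K=\{\phi:\ \|\phi\|_*\le H,\ \Hess\phi\ge\tfrac\kappa2\Id\}.
\]
For $G=\nabla\phi$ with $\phi\in\mathcal K$, let $\psi$ and $\psi^*$ be the Legendre transforms of $\phi$ and $\phi^*$. Put $v_G=\psi-\psi^*-\lambda(\psi-\psi^*)$.

\begin{lemma}\label{lem:stab}
For $\phi\in\mathcal K$, $G=\nabla\phi$, $x\in Q$ and $f\in H^1(Q)$:
\begin{enumerate}
\item[(i)] $v_G(G^*(x))-v_G(G(x))\ge c|G(x)-G^*(x)|^2$ and $\|v_G\|_{H^1}\le C\|G-G^*\|_2$;
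\item[(ii)] $|\int_Qf\,(p_G-p^*)|\le C\|\nabla f\|_2\|G-G^*\|_2$;
\item[(iii)] $\|G-G^*\|_2\le C\|p_G-p^*\|_2$ and $\|\Hess\phi-\Hess\phi^*\|_2\le C\|p_G-p^*\|_2+C\|G-G^*\|_2^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y=G(x)$ and $y^*=G^*(x)$, so that $\nabla\psi(y)=x=\nabla\psi^*(y^*)$. Then
\[
v_G(y^*)-v_G(y)=[\psi(y^*)-\psi(y)-\langle x,y^*-y\rangle]+[\psi^*(y)-\psi^*(y^*)-\langle x,y-y^*\rangle].
\]
By strong convexity both brackets are at least $c|y-y^*|^2$. Also $\nabla v_G(y)=\nabla\psi^*(y^*)-\nabla\psi^*(y)$, so $\|\nabla v_G\|_2\asymp\|G-G^*\|_2$. Poincar\'e's inequality completes (i).

(ii) For smooth $f$ the integral equals $\int_0^1\int_Q\langle(\nabla f)\circ G_t,G-G^*\rangle\,dx\,dt$, where $G_t=G^*+t(G-G^*)$. The measures $(G_t)_\#\lambda$ have bounded densities on $Q$. Apply the Cauchy--Schwarz inequality and extend to $H^1$ by density.

(iii) Let $S=\Hess\psi$ and $S^*=\Hess\psi^*$. The cofactor matrix of a smooth Hessian is divergence free. Mollifying and integrating by parts on the torus shows that $\operatorname{cof}S^*:\Hess v_G$ has mean zero. This function is symmetric, so $\int_Qp^*\operatorname{tr}((S^*)^{-1}S-\Id)=0$. The eigenvalues $\theta_i$ of $(S^*)^{-1}S$ lie in $[c,C]$ and have product $p_G/p^*$. Therefore
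\[
c\|S-S^*\|_2^2\le\int_Qp^*\sum_i(\theta_i-1-\log\theta_i)=\int_Qp^*\log\frac{p^*}{p_G}\le\int_Q\frac{(p^*-p_G)^2}{p_G}.
\]
Since $\partial_iv_G=0$ on $\{x_i=0\}$, we have $\|\nabla v_G\|_2\le C\|S-S^*\|_2$. This proves the first bound. The second follows from
\[
|\Hess\phi(x)-\Hess\phi^*(x)|=|S(y)^{-1}-S^*(y^*)^{-1}|\le C|S(y)-S^*(y)|+C|y-y^*|^\sigma
\]
and Jensen's inequality.
\end{proof}

\subsection{Splines and classes of neural networks}\label{sec:classes}

Let $q=(s+1)/\alpha$ and $m=3(k+2)$. Let $\mathcal S_N$ be the space of $2$-periodic tensor product splines of degree $m$ with the simple knots
\[
z\pm\tfrac12(l/N)^q,\qquad z\in\Z,\quad0\le l\le N,
\]
in each variable. Its dimension is at most $CN^d$. In the next lemma $N$ is any positive integer.

\begin{lemma}\label{lem:spline}
There are linear operators $\bPi_\beta$, $|\beta|\le2$, on continuous $2$-periodic functions with the following properties. The operator $\bPi=\bPi_0$ maps into $\mathcal S_N$, preserves symmetry, and satisfies $\partial^\beta\bPi f=\bPi_\beta\partial^\beta f$ for $f\in C^{|\beta|}$. For $0\le j\le k+1$,
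\[
\|\bPi_\beta f-f\|_\infty\le CN^{-j-\alpha}|f|_j,\qquad|\bPi_\beta f|_j\le C|f|_j,\qquad[\bPi_\beta f]_1\le C[f]_1 ,
\]
where $C$ depends only on $d$ and $s$.
\end{lemma}

\begin{proof}
\emph{The operators for $d=1$.} For a knot interval $I$, let $\tilde I$ be its union with the $m$ intervals on either side. Put $\ell=|I|$ and $\rho=\max_I\operatorname{dist}(\cdot,\Z)$. All intervals in $\tilde I$ have length $\asymp\ell$, and
\begin{equation}\label{eq:mesh}
\ell\le\rho,\qquad\ell\le CN^{-1}\rho^{1-1/q}.
\end{equation}
If $\tilde I$ meets $\Z$, then $\ell\asymp\rho$. Otherwise $\operatorname{dist}(\cdot,\Z)\asymp\rho$ on $\tilde I$.

Take a spline quasi-interpolant $\Pi$ \cite[Chapter 5, \S4]{dl}. It is linear, reproduces polynomials of degree $m$, and satisfies $\sup_I|\Pi g|\le C\sup_{\tilde I}|g|$. Choosing its coefficient functionals periodically and averaging with its mirror image, we may assume that it commutes with the reflections.

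For $r\le2$ let $\Pi_rg=(\Pi F)^{(r)}$, where $F^{(r)}=g$. This does not depend on the choice of $F$, and $\Pi_r$ reproduces polynomials of degree $m-r\ge k+1$. Choose $F$ vanishing to order $r$ at a point of $I$ and apply Markov's inequality for polynomials. This gives $\sup_I|\Pi_rg|\le C\sup_{\tilde I}|g|$. By Markov's inequality again, for every polynomial $P$ of degree at most $k+1$,
\begin{equation}\label{eq:markov}
\sup_I|(\Pi_rg-P)^{(a)}|\le C\ell^{-a}\sup_{\tilde I}|g-P|,\qquad a\ge0 .
\end{equation}
Taking $P$ constant and $a=1$ proves the Lipschitz bound.

\emph{The weighted bounds for $d=1$.} Let $|g|_j\le1$. For $1\le a\le j$ the function $X^ag$ vanishes on $\Z$, since otherwise $X^{a-1}g$ would be unbounded. The operator $\sin^a(\pi t)\partial^a$ is a combination of $X,\dots,X^a$ with smooth periodic coefficients. Conversely, $X^a$ is such a combination of the operators $\sin^{a'}(\pi t)\partial^{a'}$, $1\le a'\le a$.

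If $\tilde I$ misses $\Z$, it follows that $|g^{(a)}|\le C\rho^{\alpha-a}$ for $1\le a\le j$ and $[g^{(j)}]_\alpha\le C\rho^{-j}$ on $\tilde I$. In that case let $P$ be the Taylor polynomial of $g$ of degree $j$ at a point of $I$. If $\tilde I$ contains an integer $z$, let $P=g(z)$. In both cases we have on $\tilde I$
\[
|g-P|\le C\ell^{j+\alpha}\rho^{-j},\qquad|X^j(g-P)|\le C\ell^\alpha,\qquad|P^{(a)}|\le C\rho^{\alpha-a}\quad(a\ge1).
\]
By \eqref{eq:mesh} and $q\alpha\ge j+\alpha$,
\[
\ell^{j+\alpha}\rho^{-j}\le CN^{-j-\alpha}\rho^{\alpha-(j+\alpha)/q}\le CN^{-j-\alpha}.
\]
Together with \eqref{eq:markov}, this proves the approximation bound.

On $I$ we have $|X^jF|\le C\sum_{a=0}^j\rho^a|F^{(a)}|$ and $|(X^jF)'|\le C\sum_{a=1}^{j+1}\rho^{a-1}|F^{(a)}|$. Apply both to $F=\Pi_rg-P$, and the second also to $F=P$. Since $\ell\le\rho$, we obtain
\[
|X^j\Pi_rg-X^jg|\le C\ell^\alpha,\qquad|(X^j\Pi_rg)'|\le C\ell^{\alpha-1}\qquad\text{on }I .
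\]
The second estimate bounds the H\"older quotient of $X^j\Pi_rg$ for points in the same or adjacent intervals. The first bounds it for all other pairs, whose distance is at least a constant times the length of either interval. Applying this to each order up to $j$ gives $|\Pi_rg|_j\le C|g|_j$. The proof of the first estimate, with $\alpha$ replaced by $0$, also gives
\begin{equation}\label{eq:supstab}
\|X^j\Pi_rg\|_\infty\le C\max_{a\le j}\|X^ag\|_\infty .
\end{equation}

\emph{General $d$.} Put $\bPi_\beta=\Pi_{\beta_1}\otimes\dots\otimes\Pi_{\beta_d}$. The factor acting on $x_i$ commutes with $X_l$ and with differences in $x_l$ for $l\ne i$. It is therefore bounded on $\mathcal X^j$: use the one-dimensional H\"older bound for increments in $x_i$, and \eqref{eq:supstab} for increments in the other variables. In the same way it is bounded for $[\cdot]_1$. The approximation bound follows by telescoping over the $d$ factors.
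\end{proof}

\begin{lemma}\label{lem:entropy}
For $0<t\le1$, the unit ball of $\mathcal X^{k+1}$ has a $t$-net of log-cardinality at most $Ct^{-d/(s+1)}$.
\end{lemma}

\begin{proof}
Let $\bPi^{l}$ be the operator $\bPi$ for $N=2^l$, $l\ge0$, and put $\bPi^{-1}=0$. Choose $L$ with $2^{-L(s+1)}\asymp t$ such that $\|f-\bPi^Lf\|_\infty\le t/2$ on the unit ball. The function $(\bPi^l-\bPi^{l-1})f$ lies in a ball of radius $C2^{-l(s+1)}$ in a space of dimension $C2^{ld}$. Cover this ball with accuracy $2^{l-L}t/4$. The sums of the centres form a $t$-net of log-cardinality at most $C\sum_{l\le L}2^{ld}(1+L-l)\le C2^{Ld}$.
\end{proof}

We turn to networks. On $Q$, a tensor product spline $v$ with the above degree and knots is a combination of $O(N^d)$ products $e_\iota(x)=\prod_i\chi_i(x_i)$. Here each $\chi_i(t)$ is either $t^a$ with $a\le m$, or $(t-t')_+^m$ with a knot $t'\in(0,1)$. In one variable the coefficients are multiples of derivatives at $0$ and of jumps of the $m$-th derivative. By Markov's inequality, the coefficients of $v$ are thus at most $CN^{qmd}\|v\|_\infty$.

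ReCU networks compute products, and hence the identity, exactly \cite{source}. Indeed, $t^3=\mathtt{ReCU}(t)-\mathtt{ReCU}(-t)$ and
\[
24xy=(1+x+y)^3+(1-x-y)^3-(1+x-y)^3-(1-x+y)^3 .
\]
Since $3$ divides $m$, each $e_\iota$ is a ReCU network of bounded size with bounded weights.

Each $e_\iota$ is also a product of at most $md$ ReLU units with values in $[0,1]$. A ReLU network with $O(\log^2(1/t))$ weights approximates multiplication on $[-2,2]^2$ within $t$ in $W^{1,\infty}$ \cite{yarotsky,gkp}. So there are ReLU networks $\tilde e_\iota$ with $O(\log^2n)$ weights and $\|\tilde e_\iota-e_\iota\|_{W^{1,\infty}}\le N^{-qmd-d-s-1}$. Let $W$ be their linear span on $Q$. It consists of ReLU networks of a common architecture, and $\dim W\le CN^d$. For each $v\in\mathcal S_N$ there is $\tilde v\in W$ with
\begin{equation}\label{eq:relu}
\|\tilde v-v\|_{W^{1,\infty}}\le CN^{-s-1}\|v\|_\infty .
\end{equation}

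\begin{assumption}\label{ass:spaces}
The constants $H$ and $A$ are sufficiently large in terms of $d,s,R$, and $b\in(\frac12,1)$ is sufficiently close to $1$ in terms of $d,s,R,H$.

The space $\Hpot$ consists of all ReCU networks $\phi\colon Q\to\R$ with $\|\phi\|_*\le H$ that have at most $A$ layers, width at most $AN^d$, and at most $AN^d$ nonzero parameters, each bounded by $n^A$. The generators are $\Hgen=\{\nabla\phi:\phi\in\Hpot\cap\mathcal K\}$.

With $\mathcal F=\{f\in W:\|f\|_\infty\le b\}$ and $\omega(f)=\min\{\delta\|f\|_{H^1},\epsilon\|f\|_2\}$, the plain and the restricted discriminators are
\[
\Hdis=\{D_f:f\in\mathcal F\},\qquad\Hreg=\{D_f:f\in\mathcal F,\ \omega(f)\le\delta^2\}.
\]
\end{assumption}

These spaces depend on $\mu^*$ only through $s$ and $R$. For $k\ge1$ the norm bound asks for more smoothness than a generic ReCU network has. One may also use the activation $\max\{0,x\}^m$, for which this smoothness is automatic. It too computes products exactly, so the proofs do not change. Assumptions~\ref{ass:target} and~\ref{ass:spaces} are in force from now on.

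\subsection{The generator error}

\begin{propo}\label{prop:gen}
There is $\bar\phi\in\Hpot$ with $\Hess\bar\phi\ge\kappa\Id$ such that $\bar G=\nabla\bar\phi$ satisfies
\[
\|\bar G-G^*\|_\infty\le CN^{-s-1},\qquad\|p_{\bar G}-p^*\|_\infty\le C\epsilon .
\]
\end{propo}

\begin{proof}
Let $\bar\phi=\frac12|\cdot|^2+\bPi u_{\phi^*}$. Proposition~\ref{prop:reg}, Lemma~\ref{lem:spline} and \eqref{eq:gain} give
\[
\|\bar\phi\|_*\le C,\qquad\|\bar G-G^*\|_\infty\le CN^{-s-1},\qquad\|\Hess\bar\phi-\Hess\phi^*\|_\infty\le CN^{-s},
\]
with $C$ depending only on $d,s,R$. In particular $\Hess\bar\phi\ge\kappa\Id$. The expansion in the products $e_\iota$ shows that $\bar\phi\in\Hpot$ when $H$ and $A$ are large. Finally,
\[
|p_{\bar G}-p^*|\circ\bar G\le\Big|\frac1{\det\Hess\bar\phi}-\frac1{\det\Hess\phi^*}\Big|+|p^*\circ G^*-p^*\circ\bar G|\le CN^{-s}+CN^{-\sigma(s+1)}\le C\epsilon.\qedhere
\]
\end{proof}

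\subsection{The discriminator error}

For each generator we construct two test functions. The first detects an error in the density, and the second an error in the map.

\begin{propo}\label{prop:dis}
Let $G=\nabla\phi$ with $\phi\in\mathcal K$.
\begin{enumerate}
\item[(i)] $J(G)\asymp\|p_G-p^*\|_2^2$, and $\Lambda(G,f)\le CJ(G)-c\|f\|_2^2$ for all $f\in\mathcal F$.
\item[(ii)] There is $f_G\in\mathcal F$ with $\Lambda(G,f_G)\ge J(G)-C\epsilon^2$, $\|f_G\|_2\le C(J(G)^{1/2}+\epsilon)$ and $[f_G]_\sigma\le C$.
\item[(iii)] There is $g_G\in W$ with $\|g_G-v_G\|_{W^{1,\infty}}\le C\delta$. It satisfies $\|g_G\|_\infty\le C$, $\|g_G\|_{H^1}\le C(\|G-G^*\|_2+\delta)$ and
\begin{equation}\label{eq:pointwise}
g_G\circ G^*-g_G\circ G\ge c|G-G^*|^2-C\delta^2\qquad\text{at every point of }Q .
\end{equation}
\end{enumerate}
\end{propo}

\begin{proof}
Let $f^\circ=(p^*-p_G)/(p^*+p_G)$. By Lemma~\ref{lem:legendre}, $|f^\circ|_k+[f^\circ]_\sigma\le C$ and $|f^\circ|\le b_0$ for some $b_0<1$ depending on $d,s,R,H$. We take $b>b_0$. The function $t\mapsto p^*\log(1+t)+p_G\log(1-t)$ is maximal at $f^\circ$, and its second derivative lies in $[-C,-c]$ for $|t|\le b$. Since $\Lambda(G,f^\circ)=J(G)$,
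\[
J(G)-\Lambda(G,f)\asymp\|f-f^\circ\|_2^2,\qquad f\in\mathcal F .
\]
The choice $f=0$ gives $J(G)\asymp\|f^\circ\|_2^2$, and (i) follows.

Let $f_G\in W$ correspond to $\bPi f^\circ$ by \eqref{eq:relu}. Lemma~\ref{lem:spline} gives $\|f_G-f^\circ\|_\infty\le C\epsilon$ and $[f_G]_\sigma\le C$. In particular $f_G\in\mathcal F$, and (ii) follows.

By Lemma~\ref{lem:legendre} and \eqref{eq:gain}, $v_G$ and $\nabla v_G$ are bounded in $\mathcal X^{k+1}$. Let $g_G\in W$ correspond to $\bPi v_G$. Then $\|g_G-v_G\|_{W^{1,\infty}}\le CN^{-s-1}\le C\delta$. Lemma~\ref{lem:stab}(i) gives the $H^1$ bound. It also shows that the left-hand side of \eqref{eq:pointwise} is at least $c|G-G^*|^2-C\delta|G-G^*|$, which proves (iii).
\end{proof}

\subsection{The sample error}

\begin{propo}\label{prop:sample}
Let $\tau\ge1$ and $\eta^2=\epsilon^2+\tau/n$. With probability at least $1-e^{-\tau}$, the bound
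\begin{equation}\label{eq:dev}
|\hat\Lambda(G,f)-\Lambda(G,f)|\le C(\eta\|f\|_2+\eta^2)
\end{equation}
holds for all pairs $(\bar G,f)$ with $f\in\mathcal F$ and all pairs $(G,f_G)$ with $G\in\Hgen$.
\end{propo}

\begin{proof}
Write $\Gamma=\hat\Lambda-\Lambda$. We use two nets, in order to avoid a logarithmic loss.

\emph{The coarse net.} By \eqref{eq:gain} and Lemma~\ref{lem:entropy}, there is an $N^{-s-1}$-net $\mathcal G\subseteq\Hgen$ with $\bar G\in\mathcal G$ and $\log|\mathcal G|\le CN^d$. Fix $G'\in\mathcal G$ and let
\[
T(r)=\sup\{|\Gamma(G',f)|:f\in\mathcal F,\ \|f\|_2\le r\}.
\]
The functions $\log(1\pm t)$ are Lipschitz on $[-b,b]$ and vanish at $0$, and $p^*,p_{G'}\le C$. Symmetrization, contraction and expansion in an orthonormal basis of $W$ therefore give $\E T(r)\le Cr(\dim W/n)^{1/2}\le Cr\epsilon$.

The summands of $\Gamma(G',f)$ are bounded and have variance at most $Cr^2$. By Talagrand's inequality \cite[Theorem 12.5]{blm}, with probability at least $1-e^{-x}$,
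\[
T(r)\le C\big(\E T(r)+r\sqrt{x/n}+x/n\big).
\]
Take $x=\tau+CN^d$ and a union bound over $G'\in\mathcal G$ and the radii $r=2^l\epsilon\le2$, $l\ge0$. With probability at least $1-e^{-\tau}/2$, the bound \eqref{eq:dev} then holds on $\mathcal G\times\mathcal F$.

\emph{The fine net.} The networks in $\Hpot$ have at most $n^{CN^d}$ architectures and sparsity patterns. For each of them, $\nabla\phi(x)$ is $n^C$-Lipschitz in the parameters, uniformly in $x\in Q$, because the depth is bounded and $\mathtt{ReCU}$ is $C^2$ and piecewise polynomial. Also, $\mathcal F$ is a ball in $W$. Hence $\{(G,f_G):G\in\Hgen\}$ contains an $n^{-1/\sigma}$-net of log-cardinality at most $CN^d\log n$.

For a pair $(G,f_G)$ in this net, let $G'\in\mathcal G$ be closest to $G$. Since $\sigma(s+1)>s$,
\[
\|f_G\circ G-f_G\circ G'\|_\infty\le CN^{-\sigma(s+1)}\le C\epsilon(\log n)^{-1/2}.
\]
By Hoeffding's inequality, with probability at least $1-e^{-\tau}/2$, all pairs in the net satisfy
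\[
|\Gamma(G,f_G)-\Gamma(G',f_G)|\le\frac{C\epsilon}{\sqrt{\log n}}\sqrt{\frac{N^d\log n+\tau}n}\le C\eta^2 .
\]
Passing from an arbitrary pair $(G,f_G)$ to the net changes $\Gamma(G,f_G)$ and $\|f_G\|_2$ by at most $C/n$. This proves the claim.
\end{proof}

The rate for the map requires estimates at the smaller scale $\delta$.

\begin{propo}\label{prop:fine}
There is a random variable $\Theta\ge1$ with $\E\Theta^2\le C$ such that, for all $f\in W$ and $G\in\Hgen$,
\begin{gather}
|(\mu_n-\mu^*)f|+|(\lambda_n-\lambda)(f\circ G^*)|+|(\lambda_n-\lambda)(f\circ\bar G)|\le\Theta\,\omega(f),\label{eq:linear}\\
\|G-G^*\|_2^2\le C\lambda_n|G-G^*|^2+\Theta^2\delta^2,\label{eq:samp1}\\
\mu_nv_G^2+\lambda_n(v_G^2\circ G)\le C\|G-G^*\|_2^2+\Theta^2\delta^2.\label{eq:samp2}
\end{gather}
\end{propo}

\begin{proof}
Let $P$ be a probability measure on $Q$ with density at most $C$, and let $P_n$ be its empirical measure. Choose a basis $(f_j)$ of $W$ that is orthonormal in $L^2$ and orthogonal in $H^1$, with $\theta_j=\|f_j\|_{H^1}^2$ nondecreasing. By the min-max principle, $\theta_j$ is at least the $j$-th Neumann eigenvalue of $1-\Delta$ on $Q$, so $\theta_j\ge cj^{2/d}$. By \eqref{eq:rates},
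\[
\E\sup_{0\ne f\in W}\frac{|(P_n-P)f|^2}{\|f\|_{H^1}^2}=\sum_j\frac{\operatorname{Var}_Pf_j}{n\theta_j}\le C\delta^2,\qquad
\E\sup_{0\ne f\in W}\frac{|(P_n-P)f|^2}{\|f\|_2^2}\le C\epsilon^2 .
\]
Applied to the samples $Y_i$, $G^*(Z_i)$ and $\bar G(Z_i)$, this proves \eqref{eq:linear}.

Next, let $\mathcal E$ be a class of functions $Q\to[0,1]$ with $t$-nets of log-cardinality at most $Ct^{-d/(s+1)}$. We claim that, with probability at least $1-e^{-\tau}$, all $g\in\mathcal E$ satisfy
\begin{equation}\label{eq:twosided}
Pg^2\le C(P_ng^2+\delta^2+\tau/n),\qquad P_ng^2\le C(Pg^2+\delta^2+\tau/n).
\end{equation}
For $t=2^{-l}\in[N^{-s-1},1]$ consider the sets $S=\{g'>3t/4\}$, where $g'$ runs through a $t/4$-net. For each $g$, one of them satisfies $\{g>t\}\subseteq S\subseteq\{g>t/2\}$. Apply Bernstein's inequality and a union bound, with failure probability $2^{-l-1}e^{-\tau}$ at level $l$. For all these sets we obtain
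\[
|P_n(S)-P(S)|\le\tfrac12P(S)+C(t^{-d/(s+1)}+\tau)/n .
\]
Thus $P(g>t)\le2P_n(g>t/2)+C(t^{-d/(s+1)}+\tau)/n$, and the same holds with $P$ and $P_n$ exchanged. Multiply by $t^2$ and sum over $t$, using
\[
g^2\le C\sum_tt^2\mathbf 1_{g>t}+CN^{-2s-2},\qquad\sum_tt^2\mathbf 1_{g>t/2}\le Cg^2 .
\]
It remains to bound $n^{-1}\sum_tt^{2-d/(s+1)}$. This is at most $C/n$ if $d<2s+2$, and at most $CN^{-2s-2}\epsilon^2\log n$ otherwise. Both are at most $C\delta^2$, which proves \eqref{eq:twosided}.

By Lemma~\ref{lem:entropy} and the uniform Lipschitz bound on $v_G$, the claim applies, after scaling by a constant, to the classes $\{|G-G^*|\}$, $\{|v_G|\}$ and $\{|v_G\circ G|\}$. By Lemma~\ref{lem:stab}(i), $\mu^*v_G^2+\lambda(v_G^2\circ G)\le C\|G-G^*\|_2^2$. The least integer $\tau\ge1$ for which the three events hold has bounded expectation. Since $1/n\le\delta^2$, we obtain \eqref{eq:samp1} and \eqref{eq:samp2}.
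\end{proof}

\subsection{Rates of convergence}

For a discriminator space $\mathcal H\in\{\Hdis,\Hreg\}$, define the value of a generator and the training error by
\[
V(G)=\sup_{D\in\mathcal H}\hat L_n(G,D)+\log2,\qquad\Delta_T(n)=V(\hat G_n)-\inf_{G\in\Hgen}V(G).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:target} and~\ref{ass:spaces} hold, and let $\hat G_n=\nabla\hat\phi_n$ be a random element of $\Hgen$.
\begin{enumerate}
\item[(a)] Let $\mathcal H=\Hdis$ and $\tau\ge1$. With probability at least $1-e^{-\tau}$,
\[
d_{JS}(\mu^*,(\hat G_n)_\#\lambda)^{1/2}\le\Delta_T(n)^{1/2}+C\big(n^{-\frac s{2s+d}}+\sqrt{\tau/n}\big).
\]
If $s>1$, then on the same event $\|\Hess\hat\phi_n-\Hess\phi^*\|_2$ is at most $C$ times the right-hand side.
\item[(b)] Let $\mathcal H=\Hreg$ and $\Delta_T(n)\le\delta^2$. Then
\[
\E\,d_{JS}(\mu^*,(\hat G_n)_\#\lambda)\le Cn^{-\frac{2s}{2s+d}},\qquad
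\E\|\nabla\hat\phi_n-\nabla\phi^*\|_2^2\le C\delta^2 .
\]
If $d\ge2$ or $s\ge\frac12$, then also $\E\|\Hess\hat\phi_n-\Hess\phi^*\|_2^2\le Cn^{-\frac{2s}{2s+d}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G=\hat G_n$, $J=J(G)$ and $e=\|G-G^*\|_2$. We use only that $G\in\Hgen$ and
\begin{equation}\label{eq:basic}
V(G)\le V(\bar G)+\Delta_T(n).
\end{equation}

(a) Work on the event of Proposition~\ref{prop:sample}. By Propositions~\ref{prop:gen} and~\ref{prop:dis}(i),
\begin{equation}\label{eq:upperV}
V(\bar G)\le\sup_{f\in\mathcal F}\big(C\epsilon^2-c\|f\|_2^2+C\eta\|f\|_2+C\eta^2\big)\le C\eta^2 .
\end{equation}
By Proposition~\ref{prop:dis}(ii),
\begin{equation}\label{eq:lowerV}
\hat\Lambda(G,f_G)\ge J-C\eta\sqrt J-C\eta^2 .
\end{equation}
Hence $J-C\eta\sqrt J\le\Delta_T(n)+C\eta^2$, and completing the square gives the first claim. If $s>1$, then $\sigma=1$, and Lemma~\ref{lem:stab}(iii) gives the second.

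(b) Let $\Theta$ be as in Proposition~\ref{prop:fine}. The bound \eqref{eq:lowerV} holds for all generators simultaneously and has an exponential tail in $\tau$. We may therefore enlarge $\Theta$, keeping $\E\Theta^2\le C$, so that
\begin{equation}\label{eq:lowerV2}
\hat\Lambda(G,f_G)\ge J/2-\Theta^2\epsilon^2 .
\end{equation}

\emph{The value of the game.} Lemma~\ref{lem:stab}(ii) and Proposition~\ref{prop:gen} give $|\int f\,(p_{\bar G}-p^*)|\le C\omega(f)$. Together with $\log(1+x)\le x$ and \eqref{eq:linear}, this yields
\[
2\hat\Lambda(\bar G,f)\le\mu_nf-\lambda_n(f\circ\bar G)\le C\Theta\,\omega(f).
\]
By \eqref{eq:basic} and the definition of $\Hreg$,
\begin{equation}\label{eq:value}
V(G)\le C\Theta\delta^2 .
\end{equation}

\emph{The density.} Let $t=c_1\delta^2/(\epsilon(\sqrt J+\epsilon))$. For a small constant $c_1$ we have $t\le1$ and $\epsilon\|tf_G\|_2\le\delta^2$, so $D_{tf_G}\in\Hreg$. By concavity and \eqref{eq:lowerV2},
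\[
V(G)\ge\hat\Lambda(G,tf_G)\ge t\hat\Lambda(G,f_G)\ge t(J/2-\Theta^2\epsilon^2).
\]
Either $\sqrt J\le2\Theta\epsilon$, or the right-hand side is at least $c\delta^2\sqrt J/\epsilon$. In both cases \eqref{eq:value} gives $\sqrt J\le C\Theta\epsilon$.

\emph{The map.} Let $g=g_G$ and $t=c_2\delta/(e+\delta)$, so that $t\le c_2$. For a small constant $c_2$ we have $\|tg\|_\infty\le\frac12$ and $\|tg\|_{H^1}\le\delta$, so $D_{tg}\in\Hreg$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\[
2V(G)\ge t\,[\mu_ng-\lambda_n(g\circ G)]-t^2\,[\mu_ng^2+\lambda_n(g^2\circ G)].
\]
As $\mu^*g=\lambda(g\circ G^*)$, the first bracket equals
\[
\lambda_n(g\circ G^*-g\circ G)+(\mu_n-\mu^*)g-(\lambda_n-\lambda)(g\circ G^*).
\]
By \eqref{eq:pointwise} and \eqref{eq:samp1}, the first term is at least $ce^2-C\Theta^2\delta^2$. By \eqref{eq:linear}, the other two are at most $C\Theta\delta(e+\delta)$ in absolute value. By \eqref{eq:samp2}, the second bracket is at most $C(e^2+\Theta^2\delta^2)$. None of these constants depends on $c_2$. Decreasing $c_2$ if necessary, we obtain
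\[
V(G)\ge t\,(ce^2-C\Theta^2\delta^2).
\]
So either $e\le C\Theta\delta$ or $V(G)\ge c\delta e$. In both cases \eqref{eq:value} gives $e\le C\Theta\delta$.

Squaring and taking expectations proves the first two bounds. By Lemma~\ref{lem:stab}(iii) and Jensen's inequality, the risk for the Hessian is at most $C(\epsilon^2+\delta^{2\sigma})$. If $d\ge2$ or $s\ge\frac12$, then $\delta^\sigma\le C\epsilon$.
\end{proof}

\begin{remark}
Part (a) with $\tau=2\log n$ and the Borel--Cantelli lemma give $\limsup_nJ(\hat G_n)\le\limsup_n\Delta_T(n)$ almost surely. This is the conclusion of \cite[Theorem 1]{source} without the term $2\varepsilon$, and for every positive H\"older density. In part (b), the squared $2$-Wasserstein distance between $\mu^*$ and $(\hat G_n)_\#\lambda$ also has expectation at most $C\delta^2$, since it is bounded by $\|\hat G_n-G^*\|_2^2$.
\end{remark}

For the density and the map, the exponents are known to be optimal in closely related models \cite{puchkin,hr,nwb}. For completeness we verify all three lower bounds for our class, by the usual hypercube argument.

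\begin{propo}
For any estimators based on $Y_1,\dots,Y_n$ and independent randomness, the worst-case risk under Assumption~\ref{ass:target} is at least $c\epsilon^2$ for $\mu^*$ in $d_{JS}$. In squared $L^2$ norm it is at least $c\delta^2$ for $\nabla\phi^*$ and at least $c\epsilon^2$ for $\Hess\phi^*$.
\end{propo}

\begin{proof}
Consider the densities $p_\xi=1+\sum_\iota\xi_\iota h_\iota$, $\xi_\iota=\pm1$, for two families:
\begin{enumerate}
\item[(1)] $h_\iota=c_0N^{-s}\chi(N\cdot{}-\iota)$ for $\iota\in\{0,\dots,N-1\}^d$, where $0\ne\chi\in C_c^\infty((0,1)^d)$ has mean zero;
\item[(2)] $h_\iota=c_0n^{-1/2}\prod_i\cos(\pi\iota_ix_i)$ for integers $1\le\iota_i\le n^{1/(2d+2k+2)}$.
\end{enumerate}
For small $c_0$ all $p_\xi$ satisfy Assumption~\ref{ass:target}. In each family the $h_\iota$ are orthogonal, as are their gradients, and $\|h_\iota\|_2^2\asymp c_0^2/n$. Changing one sign thus changes the law of the sample by at most $\frac12$ in total variation.

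Suppose that the squared distance between hypotheses $\xi$ and $\xi'$, in some metric, is at least $\sum_{\xi_\iota\ne\xi'_\iota}a_\iota$. Passing to the nearest hypothesis and testing each sign, as in Assouad's lemma \cite[Section 2.7]{tsybakov}, bounds the minimax risk below by $c\sum_\iota a_\iota$. We write $p,G,\phi$ and $p',G',\phi'$ for two hypotheses.

The square root of $d_{JS}$ is a metric \cite{es}. By Proposition~\ref{prop:dis}(i), family (1) has $a_\iota\asymp1/n$ for this metric. This gives $c\epsilon^2$.

For the map, let $\theta_\iota=\|\nabla h_\iota\|_2^2/\|h_\iota\|_2^2$ and $f=\sum_\iota(\xi_\iota-\xi'_\iota)h_\iota/\theta_\iota$. Then $\int f\,(p-p')=\|\nabla f\|_2^2$, so Lemma~\ref{lem:stab}(ii) gives $\|G-G'\|_2\ge c\|\nabla f\|_2$. We may thus take $a_\iota\asymp1/(n\theta_\iota)$. The sum of these weights is $\asymp\delta^2$ for family (1) if $d\ge3$, and for family (2) if $d\le2$.

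For the Hessian we use family (1). Here $p-p'$ has mean zero on each grid cube of side $1/N$. Integrating Lemma~\ref{lem:stab}(i) and applying Poincar\'e's inequality on these cubes gives $\|G-G'\|_2\le CN^{-1}\|p-p'\|_2$. Since $p\circ G=1/\det\Hess\phi$ and $[p']_1\le CN^{1-s}$,
\begin{align*}
\|p-p'\|_2&\le C\|p\circ G-p'\circ G'\|_2+CN^{1-s}\|G-G'\|_2\\
&\le C\|\Hess\phi-\Hess\phi'\|_2+CN^{-s}\|p-p'\|_2 .
\end{align*}
The last term can be absorbed, so we may again take $a_\iota\asymp1/n$.
\end{proof}

\section{Enforcing convexity with a small penalty}\label{sec:convex}

We now minimize over all of $\Hpot$, whose elements need not be convex.

\subsection{The penalty}

Let $(U_j,U_j')$, $1\le j\le M$, be independent uniform points of $Q^2$. The penalty of \cite{source} is
\[
\hat P(\phi)=\frac1M\sum_{j=1}^M\max\{0,h_\phi(U_j,U_j')\},\qquad
h_\phi(x,y)=\phi\Big(\frac{x+y}2\Big)-\frac{\phi(x)+\phi(y)}2+\frac\kappa8|x-y|^2 .
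\]
The next lemma is a finite-sample version of the lower bound in \cite[Section 4.3]{source}.

\begin{lemma}\label{lem:penalty}
There is $\zeta>0$, independent of $n$ and $M$, such that with probability at least $1-Ce^{-cM}$ every $\phi\in\Hpot\setminus\mathcal K$ satisfies $\hat P(\phi)\ge\zeta$.
\end{lemma}

\begin{proof}
For such a $\phi$ there are $x_0\in Q$ and a unit vector $v$ with $\langle v,\Hess\phi(x_0)v\rangle<\kappa/2$. Since $[\Hess\phi]_\sigma\le C$, we have $\langle v,(\Hess\phi)v\rangle\le3\kappa/4$ on a ball of fixed radius around $x_0$. The intersection of this ball with $Q$ contains a segment $[x,y]$ of direction $v$ and fixed length $r>0$. Taylor's formula gives $h_\phi(x,y)\ge\kappa r^2/32$.

The functions $h_\phi$ are uniformly Lipschitz on $Q^2$. Hence there is a fixed partition of $Q^2$ into congruent cubes such that each $\phi\in\Hpot\setminus\mathcal K$ has $h_\phi\ge\kappa r^2/64$ on one of them. By Hoeffding's inequality, with probability at least $1-Ce^{-cM}$ every cube receives at least half its expected number of pairs. The claim follows.
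\end{proof}

\subsection{Strong convexity and rates for the penalized problem}

\begin{theorem}\label{thm:penalty}
Let Assumptions~\ref{ass:target} and~\ref{ass:spaces} hold, let $\mathcal H\in\{\Hdis,\Hreg\}$, and let $\Delta\ge0$ be deterministic. Suppose that $\hat\phi_n\in\Hpot$ minimizes
\[
\phi\mapsto\sup_{D\in\mathcal H}\hat L_n(\nabla\phi,D)+\gamma\hat P(\phi)
\]
over $\Hpot$ up to an error $\Delta$. Suppose also that $M\ge C_0\log n$ and $\gamma\ge C_0(\epsilon^2+\Delta)$, where $C_0$ is a sufficiently large constant. Then $\Hess\hat\phi_n\ge\frac\kappa2\Id$ with probability at least $1-2/n$.

Moreover, the conclusions of Theorem~\ref{thm:main} hold for $\nabla\hat\phi_n$ with $\Delta$ in place of $\Delta_T(n)$. The probability in part (a) is reduced by $2/n$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:upperV} with $\tau=\log n$, and note that $\Hreg\subseteq\Hdis$. With probability at least $1-2/n$ we then have $V(\bar G)\le C\epsilon^2$ and the conclusion of Lemma~\ref{lem:penalty}. Since $\Hess\bar\phi\ge\kappa\Id$, the penalty vanishes at $\bar\phi$. Therefore
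\begin{equation}\label{eq:pen}
V(\nabla\hat\phi_n)+\gamma\hat P(\hat\phi_n)\le V(\bar G)+\Delta .
\end{equation}
The discriminator $D_0$ belongs to $\mathcal H$, equals $\frac12$ on $Q$ and vanishes elsewhere. So $V(G)\ge0$ for every generator $G$, even one that leaves $Q$. Thus $\gamma\hat P(\hat\phi_n)\le C\epsilon^2+\Delta<\gamma\zeta$, and Lemma~\ref{lem:penalty} gives $\hat\phi_n\in\mathcal K$.

On this event $\nabla\hat\phi_n\in\Hgen$, and \eqref{eq:pen} implies \eqref{eq:basic} with $\Delta$ in place of $\Delta_T(n)$. So the proof of Theorem~\ref{thm:main} applies. On the complement all three losses are bounded by $C$, and they contribute at most $C/n\le C\delta^2$ to the expectations.
\end{proof}

In particular, if $\Delta\to0$, then every fixed $\gamma>0$ is admissible for large $n$.

\section{Conclusion}

With suitable hypothesis spaces, the Brenier GAN learns the target measure, the Brenier map and its Jacobian at the minimax rates. The singularities of the potential at the edges of the cube cost neither samples nor weights, and a small sampled penalty suffices for convexity.

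Several questions remain open. Our hypothesis spaces use $s$ and $R$, so the estimator is not adaptive. The optimal rate for the map is proved only for the restricted discriminators, and we do not know whether the plain ones achieve it. Finally, as in \cite{source}, the results concern approximate solutions of the min-max problem. They do not show that a particular training algorithm finds one.

\end{document}
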